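# Each Time Scale Costs a Square Root: Worst-Case Convergence of Myopic Load Balancing

Claude

*Autonomous unpublished manuscript*

***Abstract*— The myopic algorithm of Shafiee and Ghaderi sends each arriving flow along a path of least marginal cost. On a fixed network with Poisson arrivals and exponential durations, its performance ratio tends to 1 as the load grows. We ask how this convergence depends on the number of different mean flow durations. Suppose that links have cost $x^{1+\alpha}/(1+\alpha)$ with $\alpha\ge1$, that every flow type has at least $r$ flows on average, and that there are $m\ge2$ distinct mean durations. Suppose also that a parameter measuring path diversity is at most a fixed constant $\Lambda_0\ge2^{1+\alpha}$. We prove that for large $r$ the worst-case ratio is $1+\Theta(r^{-1/2^{m-1}})$, with constants independent of $m$. Thus about $\log_2\log_2 r$ time scales suffice to keep the algorithm a constant factor from optimal, while a static routing has ratio $1+O(1/r)$. When neither $m$ nor path diversity is bounded, and flows are vanishingly small relative to the optimal link loads, the worst-case ratio tends to exactly $(1+\alpha)^{1+\alpha}$. The lower bounds use instances that depend on $r$, with prescribed path sets and widely separated durations.**

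***Index Terms*— Markov chains, load balancing, online algorithms, routing algorithms, time-scale separation.**

## I. Introduction

Flows that share a datacenter network can have very different lifetimes. A congestion-aware algorithm routes them all by the congestion at the moment of arrival. A long flow may therefore choose its path because of a lull in short flows, and keep that path long after the lull has ended.

Shafiee and Ghaderi [1] showed that this does no harm in the limit. They fix a network and its flow types, multiply the arrival rates by $r$, and prove that myopic routing is asymptotically optimal as $r\to\infty$. The algorithm never reads the mean durations, and the optimal cost depends on them only through the offered loads. One might expect them to affect only the constant in the rate of convergence.

This paper asks the following question. *How much load does the myopic algorithm need if we know only how many different mean durations there are?* In the worst case, the required load is doubly exponential in that number.

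### A. Related Work

The first line of work uses fluid limits. Alanyali and Hajek [2] proved asymptotic optimality of least load routing when each request uses one resource, and Stolyar [3] analyzed greedy packing in infinite-server systems. The closest work is [1], which treats general networks. These theorems keep the service rates fixed as the load grows, and give no guarantee that is uniform in those rates. Poisson traffic in general topologies has also been studied for admission control [4]. Como et al. [5] analyze a deterministic routing model with two time scales, in which separating the scales brings the system near equilibrium.

The second line of work is competitive analysis. For permanent requests and $p$-th power costs, the greedy algorithm has ratio at most $(2^{1/p}-1)^{-p}$; see [6], [7] and the recent generalization [8]. For splittable demands and affine prices, the constant 4 appears in [9]. Bansal and Kuszmaul [10] show that adversarial deletions degrade greedy two-choice allocation. In these models an adversary orders the events. Our traffic is stationary, and the population of every type is concentrated around its mean.

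We borrow several tools. The regret in Section III is the Frank–Wolfe gap [11]. Lemma 5 is a stationary form of the averaging principle [12]. The fact that a fast signal changes the average response of a threshold rule is known in control as dither [13]. The proof of Theorem 3 adapts the greedy analysis of [6] and the nested sets of [14].

### B. Contributions

All results assume Poisson arrivals, exponential durations and $\alpha\ge1$.

- **A guarantee that is uniform in the durations.** With $m$ distinct mean durations, the ratio is $1+O(\Lambda r^{-2^{1-m}})$ in every network. Here $\Lambda$ is the path diversity parameter defined in (1).
- **A matching lower bound.** For every $m\ge2$ and large $r$, this rate is attained with $\Lambda\le2^{1+\alpha}$ and $O(m)$ flow types. Each time scale turns the fluctuations of the previous one into slower and costlier fluctuations.
- **The exact worst case for small flows.** With $m$ and $\Lambda$ unrestricted, the limiting worst-case ratio is $(1+\alpha)^{1+\alpha}$. This is 4 for the quadratic cost simulated in [1].

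### C. Notations

Constants $c,C>0$ depend only on $\alpha$ and may change from line to line. We write $A\asymp B$ if $A=\omega B$ with $\omega\in[c,C]$. The standard inner product is $\langle\cdot,\cdot\rangle$.

## II. Model and Problem Statement

### A. Network and Traffic Model

We use the model of [1]. The network has a finite link set $E$ and finitely many flow types. Type $j$ has a size $s_j>0$ and a prescribed set $R_j$ of paths between its endpoints. Its flows arrive as a Poisson process of rate $\lambda_j$ and have independent exponential durations of rate $\mu_j$. Each flow uses one path.

The state $Y$ records the number of flows of each type on each path, and $Z_l$ is the total size of the flows on link $l$. The network cost is
$$F(Z)=\sum_{l\in E}g(Z_l),\qquad g(x)=\frac{x^{1+\alpha}}{1+\alpha},\quad \alpha\ge1 .$$
In steady state, under any routing, the numbers $X_j$ of type-$j$ flows are independent Poisson variables with means $\rho_j=\lambda_j/\mu_j$.

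### B. Algorithm Description

The *myopic algorithm* places a type-$j$ arrival on a path $i\in R_j$ that minimizes one of the following:

- *Integral form:* $\sum_{l\in i}[g(Z_l+s_j)-g(Z_l)]$.
- *Differential form:* $\sum_{l\in i}s_jg'(Z_l)$.

Ties are broken at random. Our results hold for both forms. The empty state is reached from every state in finite mean time, so the stationary law is unique. Let $\mathrm{ALG}$ be the stationary mean cost.

A *fluid assignment* divides the volume $\rho_js_j$ of each type among its paths. Let $z^\star$ be the link load vector of a cheapest fluid assignment. It is unique by strict convexity. Put $F^\star=F(z^\star)$.

The *static algorithm* routes arrivals independently, in the proportions of a cheapest fluid assignment. Let $\mathrm{STAT}$ be its mean cost. Let $\mathrm{OPT}$ be the least mean cost without splitting, with rerouting allowed. By Jensen's inequality,
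$$F^\star\le \mathrm{OPT}\le \mathrm{STAT}.$$

### C. Problem Formulation

An instance has *load at least $r$* if $\rho_j\ge r$ for all $j$. Let $\beta_1>\dots>\beta_m$ be the distinct values of $\mu_j$, and put $\beta_{m+1}=0$. *Class $k$* consists of the types with $\mu_j=\beta_k$, so class 1 is the fastest.

Write $j\sim l$ if some path in $R_j$ contains $l$. Define
$$U_l=\sum_{j\sim l}\rho_js_j,\qquad \Lambda=\frac{F(U)}{F^\star}.\tag{1}$$
For example, if each type has at most $d$ paths and even splitting is optimal, as in the FatTree of [1], then $\Lambda\le d^{1+\alpha}$. We seek the largest value of $\mathrm{ALG}/\mathrm{OPT}$ given $r$, $m$ and a bound on $\Lambda$.

## III. Performance Analysis

### A. Informal Description

Suppose the faster classes make the link loads fluctuate by a relative amount $\epsilon$ around their optimum. This costs about $\epsilon^2$. A slower class reads prices that are wrong by $\epsilon$, and can lose about $\epsilon$ by acting on them. So one more class can take a square root of the loss.

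For this to repeat, the new loss must itself be a fluctuation that the next class can read. Arranging that is the main difficulty in the lower bound.

### B. Main Results

**Theorem 1.** *Let $\alpha\ge1$. Every instance with at most $m$ classes and load at least $r\ge1$ satisfies*
$$\frac{\mathrm{ALG}}{F^\star}\le1+C\Lambda\, r^{-2^{1-m}},\qquad \frac{\mathrm{STAT}}{F^\star}\le1+\frac{C\Lambda}{r}.$$

**Theorem 2.** *Let $\alpha\ge1$. There is $r_0=r_0(\alpha)$ such that, for all $m\ge2$ and $r\ge r_0$, some instance with $m$ classes, $5m-3$ types, load at least $r$ and $\Lambda\le2^{1+\alpha}$ satisfies*
$$\frac{\mathrm{ALG}}{\mathrm{OPT}}\ge\frac{\mathrm{ALG}}{\mathrm{STAT}}\ge1+c\,r^{-2^{1-m}}.$$

The constants do not depend on $m$, and $r^{-2^{1-m}}=\exp(-2^{1-m}\ln r)$. This gives a threshold.

**Corollary 1.** *Fix $\alpha\ge1$ and $\Lambda_0\ge2^{1+\alpha}$. Consider the instances with $\Lambda\le\Lambda_0$, load at least $r$ and at most $m(r)$ classes. The supremum of $\mathrm{ALG}/\mathrm{OPT}$ over them tends to 1 as $r\to\infty$ if and only if $2^{m(r)}=o(\log r)$.*

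The last result determines how large the loss can be. Call an instance *$r$-fine* if it has load at least $r$ and $s_j\le z_l^\star/r$ whenever $j\sim l$.

**Theorem 3.** *For $\alpha\ge1$,*
$$\lim_{r\to\infty}\ \sup_{r\text{-fine instances}}\frac{\mathrm{ALG}}{\mathrm{OPT}}=(1+\alpha)^{1+\alpha}.$$
*The lower bound holds for unit-size flows on parallel links, with each type restricted to a subset of the links.*

We prove Theorem 1 next, and Theorems 2 and 3 in Section IV.

### C. Proof of Theorem 1

We may assume that there are exactly $m$ classes. Delete the links with $U_l=0$. Scaling all sizes by a common factor changes no decision, so assume $\sum_lU_l^{1+\alpha}=1$. Then $\Lambda F^\star=1/(1+\alpha)$, and it suffices to bound the additive gaps to $F^\star$.

For random vectors, put
$$\|b\|^2=\mathbb E\sum_lU_l^{\alpha-1}b_l^2,\qquad \|w\|_*^2=\mathbb E\sum_lU_l^{1-\alpha}w_l^2 .$$
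Then $|\mathbb E\langle w,b\rangle|\le\|w\|_*\|b\|$ and $\|U\|=1$.

Let $\hat U_l=\sum_{j\sim l}s_jX_j$, so $Z_l\le\hat U_l$. For $j\sim l$ we have $s_j\le U_l/r$. Poisson moment bounds and Minkowski's inequality give, for each $q\ge1$,
$$\big(\mathbb E|\hat U_l-U_l|^q\big)^{1/q}\le C_qU_l\,r^{-1/2}.\tag{2}$$
Together with Cauchy–Schwarz, these imply
$$\mathbb E\sum_l\sum_{j\sim l}(\rho_j+X_j)s_j^2(\hat U_l+U_l)^{\alpha-1}\le C/r.\tag{3}$$

We first separate the routing decisions from the Poisson noise. Work with the stationary process on the whole time axis. Let $Z^k$ and $U^k$ be the class-$k$ parts of $Z$ and $U$. Let $\mathcal P_k$ be the polytope of link loads of fluid assignments of class $k$.

Let $a^k(t)\in\mathcal P_k$ be the load obtained by dividing each class-$k$ type according to the probabilities with which it would be routed at time $t$. Define
$$z^k(t)=\int_0^\infty\beta_ke^{-\beta_ku}a^k(t-u)\,du\in\mathcal P_k,\qquad \nu^k=Z^k-z^k .$$
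Thus $\dot z^k=\beta_k(a^k-z^k)$ and $|a^k_l-z^k_l|\le U^k_l$. Put $z=\sum_kz^k$, $\nu=Z-z$, $W=\nabla F(Z)$ and $w=\nabla F(z)$.

**Lemma 1 (Noise).** *Under the myopic or the static algorithm:*

*(a) The conditional mean of $\nu^k(h)$, given the past up to time 0, is $e^{-\beta_kh}\nu^k(0)$ for $h>0$. In particular, $\mathbb E\nu^k=0$.*

*(b) $\|\sum_kt_k\nu^k\|\le r^{-1/2}$ for all constants $t_k\in[0,1]$.*

*(c) $\|W-w\|_*\le Cr^{-1/2}$, and hence $\|W\|_*\le C$.*

*Proof of Lemma 1:* The drift of $Z^k$ is $\beta_k(a^k-Z^k)$. Hence $d\nu^k=-\beta_k\nu^k\,dt+dM^k$ for a martingale $M^k$, which gives (a).

The mean quadratic variation of $M^k_l$ grows at rate at most $2\beta_k\sum\rho_js_j^2$, where the sum is over class-$k$ types $j\sim l$. This is at most $2\beta_k(U_l^k)^2/r$. Stationarity gives $\mathbb E(\nu_l^k)^2\le(U_l^k)^2/r$, and (b) follows from Minkowski's inequality on each link.

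If $\hat U_l\le2U_l$, then $|W_l-w_l|\le\alpha(2U_l)^{\alpha-1}|\nu_l|$. Otherwise $|W_l-w_l|\le(2|\hat U_l-U_l|)^\alpha$. So (c) follows from (b) and (2). □

For the myopic algorithm, define the *regret* of class $k$ and its partial sums by
$$\Gamma_k=\mathbb E\Big[\langle W,z^k\rangle-\min_{y\in\mathcal P_k}\langle W,y\rangle\Big]\ge0,\qquad H_k=\frac1r+\sum_{i\le k}\Gamma_i .$$
The routing rule implies
$$\mathbb E\langle W,z^k-a^k\rangle=\Gamma_k-\epsilon_k,\qquad \epsilon_k\ge0,\qquad \sum_k\epsilon_k\le C/r.\tag{4}$$
Indeed, $\epsilon_k=0$ in the differential form. In the integral form, use (3) and the bound $0\le g(x+s)-g(x)-sg'(x)\le\alpha s^2(x+s)^{\alpha-1}$.

Next we optimize the fastest $k$ classes while holding the others fixed. Let $\hat z^k$ minimize $F$ over $\mathcal P_1+\dots+\mathcal P_k+\sum_{i>k}z^i$, and let $\hat w^k=\nabla F(\hat z^k)$. Note that $\hat z^m=z^\star$ is deterministic.

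**Lemma 2 (Partial Optima).** *For $1\le k\le m$ and $h>0$:*

*(a) $\mathbb E[F(z)-F(\hat z^k)]\le CH_k$.*

*(b) $\|W-\hat w^k\|_*\le C\sqrt{H_k}$.*

*(c) $\|\hat w^k(h)-\hat w^k(0)\|_*\le\alpha\beta_{k+1}h$.*

*Proof of Lemma 2:* Applying convexity to $F(z)-F(Z)$ and to $F(Z)-F(\hat z^k)$ gives
$$F(z)-F(\hat z^k)\le\langle W,z-\hat z^k\rangle+\langle W-w,\nu\rangle .$$
The two terms have means at most $\sum_{i\le k}\Gamma_i$ and $C/r$. This proves (a).

Since $g''\le\alpha U_l^{\alpha-1}$ on $[0,U_l]$, all $x,y$ in this interval satisfy
$$g(x)-g(y)-g'(y)(x-y)\ge\frac{(g'(x)-g'(y))^2}{2\alpha U_l^{\alpha-1}}.\tag{5}$$
Optimality gives $\langle\hat w^k,z-\hat z^k\rangle\ge0$. Hence $\|w-\hat w^k\|_*^2\le2\alpha\,\mathbb E[F(z)-F(\hat z^k)]$. Now (b) follows from (a) and Lemma 1(c).

For (c), let $b=\sum_{i>k}z^i$, and let $\Delta$ denote increments over $[0,h]$. Adding the optimality conditions at times $0$ and $h$ gives $\langle\Delta\hat w^k,\Delta\hat z^k-\Delta b\rangle\le0$. Adding (5) to its copy with $x$ and $y$ exchanged, we obtain
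$$\alpha^{-1}\|\Delta\hat w^k\|_*^2\le\mathbb E\langle\Delta\hat w^k,\Delta\hat z^k\rangle\le\|\Delta\hat w^k\|_*\|\Delta b\| .$$
Finally, $|\Delta b_l|\le\beta_{k+1}U_lh$. □

**Lemma 3 (One More Class).** *For $2\le k\le m$, $\Gamma_k\le C\sqrt{H_{k-1}}$.*

*Proof of Lemma 3:* Let $b=\sum_{i\ge k}z^i$. The process $\Phi(t)=F(\hat z^{k-1}(t))$ is stationary and Lipschitz. For $h$ of either sign,
$$\Phi(t+h)\le F\big(\hat z^{k-1}(t)+b(t+h)-b(t)\big),$$
with equality at $h=0$. Hence $\dot\Phi=\langle\hat w^{k-1},\dot b\rangle$ almost everywhere, and this quantity has mean zero. By (4),
$$\beta_k\Gamma_k\le\sum_{i\ge k}\beta_i\Gamma_i=\sum_{i\ge k}\beta_i\epsilon_i-\mathbb E\langle W-\hat w^{k-1},\dot b\rangle .$$
Since $\|\dot b\|\le\beta_k$ and $1/r\le\sqrt{H_{k-1}}$, Lemma 2(b) completes the proof. □

To obtain the sharp exponent, we must show that the Poisson noise does not count as an additional time scale.

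**Lemma 4 (The Fastest Classes).** *If $m=1$, then $H_1\le C/r$. If $m\ge2$, then $H_2\le Cr^{-1/2}$.*

*Proof of Lemma 4:* The mean drift of $F(Z)$ is zero. Its first-order part is $\sum_k\beta_k\mathbb E\langle W,a^k-Z^k\rangle$, and the remainder is at most $C\beta_1/r$ by (3). Using (4),
$$\sum_k\beta_k\Gamma_k\le\frac{C\beta_1}{r}-\sum_k\beta_k\mathbb E\langle W,\nu^k\rangle.\tag{6}$$
By Lemma 1, the terms with $k\ge2$ on the right total at most $C\beta_2r^{-1/2}$.

For $k=1$, write $W=(W-\hat w^1)+\hat w^1$. The first part contributes at most $C\beta_1\sqrt{H_1/r}$. For the second, stationarity and Lemma 1(a) give
$$(1-e^{-\beta_1h})\,\mathbb E\langle\hat w^1,\nu^1\rangle=\mathbb E\langle\hat w^1(h)-\hat w^1(0),\nu^1(h)\rangle .$$
Divide by $h$ and let $h\downarrow0$. Lemma 2(c) yields $\beta_1|\mathbb E\langle\hat w^1,\nu^1\rangle|\le\alpha\beta_2r^{-1/2}$.

Insert these bounds in (6), and absorb the square root by the arithmetic–geometric mean inequality. With $\Gamma_2=0$ when $m=1$, we get
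$$\tfrac12\beta_1\Gamma_1+\beta_2\Gamma_2\le C\big(\beta_1/r+\beta_2r^{-1/2}\big).$$
If $\beta_2r^{-1/2}\le\beta_1/r$, which includes the case $m=1$, then $H_1\le C/r$. For $m\ge2$, Lemma 3 then gives $H_2\le Cr^{-1/2}$. In the opposite case, dividing by $\beta_2$ gives $\Gamma_1+\Gamma_2\le Cr^{-1/2}$ directly. □

*Proof of Theorem 1:* Put $\bar H_k=\min(H_k,1)$. By Lemma 3, $\bar H_k\le C_1\bar H_{k-1}^{1/2}$ for some $C_1=C_1(\alpha)$. After enlarging $C_1$, Lemma 4 and induction give $\bar H_m\le C_1^2r^{-2^{1-m}}$.

Since $\hat w^m$ is deterministic and $\mathbb E\nu=0$,
$$\mathbb E[F(Z)-F(z)]\le\mathbb E\langle W-\hat w^m,\nu\rangle\le C\sqrt{H_m/r}\le CH_m .$$
With Lemma 2(a), this gives $\mathrm{ALG}-F^\star\le CH_m$. Also $\mathrm{ALG}\le\mathbb EF(\hat U)\le C$. Hence $\mathrm{ALG}-F^\star\le C\bar H_m$, as required.

Under the static algorithm $z=z^\star$, so $\mathrm{STAT}-F^\star\le\mathbb E\langle W-w,\nu\rangle\le C/r$. □

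*Remark 1:* Replacing $W$ by $W-\hat w^m$ in (6) gives $H_m\le C(\beta_1/\beta_m)^2/r$. So for fixed durations and bounded $\Lambda$, the ratio is $1+O(1/r)$. The separation of the durations in Theorem 2 must therefore grow with $r$.

## IV. Formal Proofs of Theorems 2 and 3

### A. Separated Time Scales

Fix the network, the sizes, the loads $\rho_j$ and a partition of the types into $m$ classes. Give class $k$ the departure rate $\beta_k=\varepsilon^k$ and the arrival rates $\rho_j\beta_k$. The generator is $\sum_k\beta_k\mathcal L_k$, where $\mathcal L_k$ does not depend on $\varepsilon$ and changes only the class-$k$ part $Y^k$ of the state. Let $\mathcal F_k=\sigma(Y^k,\dots,Y^m)$, with $\mathcal F_{m+1}$ trivial.

The law of $(X_j)$ does not depend on $\varepsilon$. The stationary laws are therefore tight, and every function of polynomial growth is uniformly integrable. Call a subsequential limit as $\varepsilon\to0$ a *separated limit*. Along the subsequence, $\mathrm{ALG}$ converges to the mean of $F(Z)$ under this limit, while $F^\star$, $\mathrm{STAT}$ and $\Lambda$ stay fixed.

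**Lemma 5 (Averaging).** *In a separated limit:*

*(a) $\mathbb E[\mathcal L_kf\mid\mathcal F_{k+1}]=0$ for every $\mathcal F_k$-measurable $f$ of polynomial growth.*

*(b) Given $\mathcal F_{k+1}$, the counts $X_j$ of the types in classes $1,\dots,k$ are independent Poisson variables with means $\rho_j$.*

*Proof of Lemma 5:* We have $\mathcal L_if=0$ for $i<k$. Stationarity gives $\sum_{i\ge k}\varepsilon^{i-k}\,\mathbb E_\varepsilon\mathcal L_if=0$, so $\mathbb E\mathcal L_kf=0$ in the limit. Multiplication by the indicator of an event in $\mathcal F_{k+1}$ commutes with $\mathcal L_k$. This proves (a).

Apply (a) to functions of the class-$k$ counts. Their conditional law solves the balance equations of independent $M/M/\infty$ queues, so it is product Poisson. Repeating this for classes $k-1,\dots,1$ proves (b). □

### B. The Network for Theorem 2

A *segment* of length $\ell$ consists of two disjoint branches, labeled $+$ and $-$, with $\ell$ links each and common endpoints. If the branches carry loads $a$ and $b$, its *total* is $S=a+b$ and its *imbalance* is $\Delta=a-b$.

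The *price* of a segment is the marginal cost of $+$ minus that of $-$, divided by the size $s$ of the arriving flow. It equals $\ell(a^\alpha-b^\alpha)$ in the differential form. In the integral form it is the average of $\ell((a+u)^\alpha-(b+u)^\alpha)$ over $u\in[0,s]$. For $s\le S$ we therefore have
$$\text{price}\asymp\ell\Delta S^{\alpha-1},\qquad \frac{\partial(\text{segment cost})}{\partial\Delta}\Big|_{S}\asymp\ell\Delta S^{\alpha-1}.\tag{7}$$

The network is a chain of $3(m-1)$ segments, in the order
$$\mathsf A_1,\dots,\mathsf A_{m-1},\ \mathsf B_1,\mathsf T_2,\mathsf B_2,\mathsf T_3,\dots,\mathsf B_{m-1},\mathsf T_m .$$
Class $k$ will read a signal on $\mathsf B_{k-1}$, pay a toll on $\mathsf T_k$ when it reacts, and write a signal on $\mathsf B_k$. The segments $\mathsf A_i$ turn the first signal on and off.

Let $\eta\in(0,1)$ be a small constant, to be chosen depending only on $\alpha$. Put
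$$V_1=\frac{\sqrt r}5,\qquad V_k=G_kV_{k-1},\qquad G_k=2\eta^{-2}r^{2^{1-k}}\quad(2\le k\le m).$$
The lengths of $\mathsf A_i$, $\mathsf B_k$ and $\mathsf T_k$ are, respectively,
$$Lr^{1/2-\alpha},\qquad \frac{L\eta^{2k}}{V_kV_{k+1}^{\alpha-1}},\qquad \frac{L\eta^{2k-1}}{V_k^\alpha},$$
rounded up. Here $L$ is large enough that all these numbers are at least 2.

For $1\le k<m$, class $k$ has a *control type* with size 1, load $\rho_j=r$ and the single path $\mathsf A_k^-$. Let $N_k$ be its count. Control $k$ is *on* if $N_k\ge r+\sqrt r$ and *off* if $N_k\le r-\sqrt r$.

All other types are *smooth*. A smooth type of volume $v$ has load $n$ and size $v/n$, where $n\ge r$ will be large. They are as follows.

- **Gate.** This class-1 type has volume $2V_1$. Its *bad* path uses every $\mathsf A_i^+$ and then $\mathsf B_1^+$. Its $i$-th *good* path, for $1\le i<m$, differs from the bad path by using $\mathsf A_i^-$ and $\mathsf B_1^-$.
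- **Straight and crossed types.** For $2\le k\le m$, class $k$ has two types of volume $V_k$ with the paths below. The entry $\mathsf B_m$ is omitted when $k=m$.

| Type | Good path | Bad path |
|---|---|---|
| straight | $\mathsf B_{k-1}^-,\ \mathsf T_k^-,\ \mathsf B_k^-$ | $\mathsf B_{k-1}^+,\ \mathsf T_k^+,\ \mathsf B_k^+$ |
| crossed | $\mathsf B_{k-1}^+,\ \mathsf T_k^-,\ \mathsf B_k^-$ | $\mathsf B_{k-1}^-,\ \mathsf T_k^+,\ \mathsf B_k^+$ |

- **Background.** These types have one path each. A class-1 type of volume $r$ uses all the $\mathsf A_i^+$. Each $\mathsf B_k^+$ carries a class-$k$ type of volume $2V_k$. Each $\mathsf T_k^+$ carries a class-$k$ type of volume $4V_k$.

There are $5m-3$ types. All paths of a type cross the same segments, so each segment has a fixed total volume $S$. Its links have $U_l\le S$, and its fluid cost is at least $2\ell g(S/2)$. Hence $\Lambda\le2^{1+\alpha}$.

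For each $n$, fix a separated limit. Through Section IV-D, $o(1)$ refers to $n\to\infty$ with $m,r,\eta,L$ fixed.

Let $V_kx_k$ be the total size of the class-$k$ flows on bad paths. For $k\ge2$, let $V_{k-1}\theta_k$ be the contribution of class $k$ to the imbalance of $\mathsf B_{k-1}$. Put $\theta_{m+1}=0$.

Call a state *regular* if $|X_j-n|\le n^{2/3}$ for every smooth type. Uniformly over regular states, the following hold:

- $0\le x_k\le2+o(1)$.
- $\mathsf T_k$ has total $6V_k+o(1)$ and imbalance $(2+2x_k)V_k+o(1)$.
- $\mathsf B_k$ has total $4V_k+2V_{k+1}+o(1)$ and imbalance $V_kD_k$, where
$$D_k=2x_k+\theta_{k+1}+o(1).\tag{8}$$
- For large $n$, $\mathsf A_i$ has total at least $r/2$. Its imbalance is at most $-\sqrt r/2$ if control $i$ is on, and at least $\sqrt r/2$ if it is off.

Measure prices in units of $L$. By (7), there is $K=K(\alpha)\ge1$ with the following properties in regular states, for large $n$. The prices of $\mathsf B_k$ and $\mathsf T_k$ equal $\eta^{2k}D_k$ and $\eta^{2k-1}$, up to factors in $[1/K,K]$. The price of $\mathsf A_i$ is at most $-1/K$ if control $i$ is on, and at least $1/K$ if it is off.

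Require $\eta\le1/(22K^2)$, and put $\delta=2K^2\eta$ and $\delta'=\eta/(2K^2)$.

**Lemma 6 (Routing Decisions).** *Let $n$ be large, and consider a regular state with $|\theta_{k+1}|\le6$.*

*(a) If $k=1$, the gate chooses its bad path when all controls are on. It chooses a good path when some control is off.*

*(b) If $k\ge2$, the straight type chooses its bad path when $D_{k-1}<-\delta$, and its good path when $D_{k-1}>-\delta'$. The crossed type chooses its bad path when $D_{k-1}>\delta$, and its good path when $D_{k-1}<\delta'$.*

*Proof of Lemma 6:* If $k<m$, then $|D_k|\le11$ by (8). So the price of $\mathsf B_k$ has absolute value at most $11K\eta^{2k}\le\eta^{2k-1}/(2K)$.

For the gate, the bad path exceeds the $i$-th good path in cost by the price of $\mathsf A_i$ plus that of $\mathsf B_1$. When control $i$ is on or off, the first term determines the sign. This proves (a).

For $k\ge2$, the prices of $\mathsf T_k$ and $\mathsf B_k$ (if present) have a sum between $\eta^{2k-1}/(2K)$ and $2K\eta^{2k-1}$. The bad path exceeds the good path in cost by this sum plus the price of $\mathsf B_{k-1}$ for the straight type, and minus that price for the crossed type. This proves (b). □

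### C. Propagation of Fluctuations

For $k\ge2$, let $u_k^s$ and $u_k^c$ be the probabilities, in the current state, that a straight and a crossed arrival choose their bad paths. Put $u_k=u_k^s+u_k^c$. Let $u_1$ be twice the corresponding probability for the gate. Then
$$\mathcal L_kx_k=u_k-x_k,\qquad \mathcal L_k\theta_k=2G_k(u_k^s-u_k^c)-\theta_k.\tag{9}$$

Fix a nonzero smooth function $\phi:\mathbb R\to[0,1]$ supported in $[1,3]$. For $k<m$, put $\varphi_\pm=\phi(\pm(N_k-r)/\sqrt r)$. So control $k$ is on where $\varphi_+>0$, and off where $\varphi_->0$.

There are absolute constants $\gamma\in(0,1/2]$ and $M$ such that, for $r$ above an absolute constant,
$$\mathbb E[\varphi_\pm\mid\mathcal F_{k+1}]\ge2\gamma,\qquad |\mathcal L_k\varphi_\pm|\le M.\tag{10}$$
The first bound follows from Lemma 5(b) and the central limit theorem. The second follows from
$$\mathcal L_k\varphi(N)=r[\varphi(N+1)-2\varphi(N)+\varphi(N-1)]+(N-r)[\varphi(N-1)-\varphi(N)].$$
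Decrease $\eta$ so that
$$\delta\,(4+2M+3M/\gamma)\le\gamma^2/2.\tag{11}$$

Call a value $y$ of $(Y^{k+1},\dots,Y^m)$ *$k$-admissible* if it has positive probability, its smooth types satisfy $|X_j-n|\le n^{2/3}$, and $|\theta_{k+1}|\le6$. Call $y$ *on* if all its controls are on, and *off* if at least one is off. For $k=m$, the empty value is admissible and on.

Write $\mathbb E_y$ and $\mathbb P_y$ for conditioning on $y$. All estimates below are uniform over admissible $y$. By Lemma 5(b), the state is regular with $\mathbb P_y$-probability $1-o(1)$.

Let $v$ be $x_k$ or $\theta_k$, and let $\varphi$ be $1$ or $\varphi_\pm$. The variable $v$ has jumps of size $O(1/n)$ at mean rate $O(n)$ under $\mathcal L_k$, and never jumps together with $N_k$. So for any $f$ with bounded first and second derivatives, Lemma 5(a) and Taylor's formula give
$$\mathbb E_y[\varphi f'(v)\mathcal L_kv]=-\mathbb E_y[f(v)\mathcal L_k\varphi]+o(1).\tag{12}$$

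We first show that a class cannot swamp the signal that it reads.

**Lemma 7 (Confinement).** *If $k\ge2$ and $y$ is $k$-admissible, then $\mathbb E_y[|\theta_k|\mathbf 1\{|\theta_k|>6\}]=o(1)$. In particular, $(Y^k,y)$ is $(k-1)$-admissible with $\mathbb P_y$-probability $1-o(1)$.*

*Proof of Lemma 7:* Take a smooth even convex $f$ that vanishes on $[-5,5]$ and has $|f'|=1$ outside $[-6,6]$. Consider a regular state. If $\theta_k\ge5$, then $D_{k-1}>0$ by (8), so $u_k^s=0$. If $\theta_k\le-5$, then $D_{k-1}<0$, so $u_k^c=0$. Thus $f'(\theta_k)(u_k^s-u_k^c)\le0$ in every regular state.

Now (9) and (12), with $\varphi=1$, give $\mathbb E_y[\theta_kf'(\theta_k)]\le o(1)$. The integrand is nonnegative and equals $|\theta_k|$ when $|\theta_k|>6$. □

The next lemma is the core of the construction. Class $k$ uses its bad paths when the faster signal fluctuates, and leaves them when that signal is still. Control $k$ alternates between the two situations on the time scale of class $k$. As a result, $x_k$ fluctuates in turn.

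**Lemma 8 (Propagation).** *Let $n$ be large, $1\le k<m$, and $y$ be $k$-admissible.*

*(a) If $y$ is off, then $\mathbb E_yx_k=o(1)$.*

*(b) If $y$ is on, then $\mathbb P_y(|x_k-t|>\delta)\ge\gamma$ for every $t\in\mathbb R$.*

*Moreover, $\mathbb Ex_m\ge\gamma-o(1)$.*

*Proof of Lemma 8:* We use induction on $k$. At each level we first establish three estimates:
$$\mathbb E_yu_k=o(1)\quad\text{if $y$ is off},\tag{13}$$
$$\mathbb E_y[\varphi_-u_k]\le\delta M+o(1),\tag{14}$$
$$\mathbb E_y[\psi u_k]\ge\gamma\,\mathbb E_y\psi-o(1)\quad\text{if $y$ is on}.\tag{15}$$
Estimate (15) is uniform over $\mathcal F_k$-measurable $\psi$ with $0\le\psi\le\varphi_+$. For $k=1$, all three follow from Lemma 6(a). In Steps 1 and 2, let $k\ge2$ and assume (a) and (b) at level $k-1$.

*Step 1: proof of (13) and (14).* Take $\varphi=1$ for (13) and $\varphi=\varphi_-$ for (14). Where $\varphi>0$, the value $(Y^k,y)$ is off. Apply Lemma 7, part (a) at level $k-1$, and Markov's inequality. Outside an event of $\mathbb P_y$-probability $o(1)$, the state is regular, and $\varphi>0$ implies $|D_{k-1}-\theta_k|<\delta'/2$.

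In that case Lemma 6(b) shows that $u_k^s>0$ forces $\theta_k<-\delta'/2$, and $u_k^c>0$ forces $\theta_k>\delta'/2$. Take a smooth even convex $f$ with $f(0)=0$ and $|f'|=1$ outside $[-\delta'/2,\delta'/2]$. Then $f'(\theta_k)(u_k^s-u_k^c)=-u_k$ in the same case.

Always $\theta f'(\theta)\ge0$ and $0\le f(\theta)\le|\theta|$. So (9), (12) and Lemma 7 yield
$$2G_k\,\mathbb E_y[\varphi u_k]\le6\sup|\mathcal L_k\varphi|+o(1).$$
For $\varphi=1$ this is (13). For $\varphi=\varphi_-$ it gives (14), because $3/G_k\le\frac32\eta^2\le\delta$.

*Step 2: proof of (15).* Where $\psi>0$, the value $(Y^k,y)$ is on. By Lemma 7 it is $(k-1)$-admissible outside an event of probability $o(1)$. Condition on such a value, and apply (b) at level $k-1$ with $t=-\theta_k/2$. With conditional probability at least $\gamma-o(1)$, the state is regular and $|D_{k-1}|\ge2\delta-o(1)>\delta$. Then $u_k\ge1$ by Lemma 6(b). This proves (15).

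*Step 3: proof of (a) and (b) at level $k\ge1$.* By (9) and Lemma 5(a), $\mathbb E_yx_k=\mathbb E_yu_k$. So (13) gives (a).

Suppose that (b) fails at some $t$. Then $t\ge-\delta$. Take a smooth $f$ such that $f(t)=0$, $0\le f'\le1$, $f'=1$ on $[t-\delta,t+\delta]$, and $f'=0$ outside $[t-2\delta,t+2\delta]$. We take $f$ to be a translate of a fixed function, so that the error in (12) is uniform in $t$.

We have $|f|\le2\delta$. The failure of (b), together with (10) and (12), gives
$$\mathbb E_y[\varphi_\pm f'(x_k)]\ge\gamma,\qquad \big|\mathbb E_y[\varphi_\pm f'(x_k)(u_k-x_k)]\big|\le2\delta M+o(1).$$
Use the minus sign and (14). Since $x_k\ge t-2\delta$ where $f'(x_k)>0$, we get
$$t\le2\delta+3\delta M/\gamma+o(1).$$
Now use the plus sign and (15) with $\psi=\varphi_+f'(x_k)$. Since $x_k\le t+2\delta$ where $f'(x_k)>0$, we get
$$\gamma^2\le t+2\delta+2\delta M+o(1)\le\delta(4+2M+3M/\gamma)+o(1).$$
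This contradicts (11) for large $n$, and completes the induction.

Finally, Step 2 applies unchanged to $k=m$ with $\psi=1$. Hence $\mathbb Ex_m=\mathbb Eu_m\ge\gamma-o(1)$. □

### D. Proof of Theorem 2

We first bound the fluid cost. Put $b_k=L\eta^{2k}V_{k+1}^2/V_k$. The choice of $G_k$ gives
$$\frac{b_k}{b_{k-1}}=\frac{\eta^2G_{k+1}^2}{G_k}=2,\qquad b_1=\tfrac45L\eta^{-2}r^{3/2}.$$
Under any fluid assignment, $\mathsf B_k$ costs at most $Cb_k$. The segment $\mathsf T_k$ costs at most $CL\eta^{2k-1}V_k\le Cb_{k-1}$, and each $\mathsf A_i$ costs at most $CLr^{3/2}\le Cb_1$. Since $(m-1)b_1\le b_{m-1}$, summing gives
$$F^\star\le Cb_{m-1}.\tag{16}$$

Next we bound the loss. Given a state, move every class-$m$ flow on a bad path to its good path, and let $Z'$ be the resulting load. The vector $\mathbb EZ'$ is the load of a fluid assignment, so $\mathbb EF(Z')\ge F^\star$. Only $\mathsf T_m$ and $\mathsf B_{m-1}$ are affected, and their totals do not change.

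Put $Q=L\eta^{2m-1}V_m$, and consider a regular state. The imbalance of $\mathsf T_m$ falls by $2x_mV_m$ and remains at least $V_m$. By (7), this saves at least $cQx_m$.

After the move, the imbalance of $\mathsf B_{m-1}$ is at most $5V_{m-1}$ in absolute value. A segment is cheapest at zero imbalance, so by (7) the cost of $\mathsf B_{m-1}$ rises by at most
$$CL\eta^{2m-2}V_{m-1}=\frac{CQ}{\eta G_m}\le C\eta Q .$$

Irregular states contribute $o(1)$, because $\mathbb E[F(\hat U)^2]$ is bounded in $n$. Lemma 8 now gives
$$\mathbb EF(Z)-F^\star\ge(c\gamma-C\eta)Q-o(1).$$
The constants here do not depend on $\eta$. Fix $\eta=\eta(\alpha)$ so that, in addition to the earlier requirements, $C\eta\le c\gamma/2$.

We have $Q/b_{m-1}=\eta/G_m=\frac12\eta^3r^{-2^{1-m}}$. Choose $n$ large, and then $\varepsilon$ small along the subsequence defining the separated limit. By (16), the resulting instance satisfies $\mathrm{ALG}\ge(1+cr^{-2^{1-m}})F^\star$.

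Theorem 1 gives $\mathrm{STAT}\le(1+C/r)F^\star$. Since $r^{-2^{1-m}}\ge r^{-1/2}$ for $m\ge2$, the theorem follows for $r\ge r_0(\alpha)$. □

### E. Proof of Theorem 3

Put $p=1+\alpha$.

*Upper bound.* Let $r>1$ and $\zeta=z^\star/r$. List the flows now on link $l$ in order of arrival. On arrival, each saw at least the total size of its predecessors in the list, and each has size at most $\zeta_l$. Comparing a sum with an integral gives
$$g\big((Z_l-\zeta_l)^+\big)\le\sum_{\text{flows on }l}(\text{size})\cdot g'(\text{load seen on $l$ at arrival}).$$

Sum over $l$ and take expectations. Arrivals are Poisson, and the duration of a flow is independent of the state it sees. So the right side becomes $\sum_j\rho_j\mathbb E\chi_j$, where $\chi_j$ is the differential marginal cost of the path chosen by a type-$j$ arrival.

In both forms of the algorithm, $\chi_j\le\sum_{l\in i}s_jg'(Z_l+\zeta_l)$ for every $i\in R_j$. Averaging over an optimal fluid assignment gives
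$$\mathbb EF\big((Z-\zeta)^+\big)\le\mathbb E\sum_lz_l^\star(Z_l+\zeta_l)^\alpha .$$
Let $t=(\mathrm{ALG}/F^\star)^{1/p}\ge1$. The inequalities of Hölder and Minkowski yield $(t-1/r)^p\le p(t+1/r)^\alpha$. Hence
$$t\le\frac1r+p\Big(\frac{r+1}{r-1}\Big)^\alpha,$$
and the right side tends to $p$.

*Lower bound.* Fix integers $d,m\ge2$ and put $q=1-1/d$. We build nested *blocks* of parallel links. A block of height 1 is one link, which we call *fresh* at height 1. A block of height $k\ge2$ consists of $(d-1)n_k$ disjoint blocks of height $k-1$, together with fresh links that make up a fraction $1/d$ of the block. The network is one block of height $m$.

Each block of height $k$ has one class-$k$ type of unit size, which may use any link of the block. Its load is $\ell_k=rq^{(k-m)/p}$ times the number of links in the block that are fresh at height $k$.

Spreading each type evenly over these fresh links gives them load $\ell_k\ge r$. Since $\ell_k$ decreases in $k$, every type then uses only its least loaded links. This assignment is therefore optimal, and the instance is $r$-fine. Under the static algorithm the link loads are Poisson, so $\mathrm{STAT}/F^\star\to1$ as $r\to\infty$.

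Work in a separated limit. Call a block of height $k-1$ *vacant* if it holds no flow of a class below $k$. By Lemma 5(b), given $\mathcal F_k$, these blocks are vacant independently, with a common positive probability that does not depend on $n_k$. Choose $n_2,\dots,n_m$ in turn, so that a block of height $k$ has a vacant sub-block with probability $q_k\ge q$.

Fix a block of height $k\ge2$, with $B$ links. Let $S_l$ be the load of classes $k,\dots,m$ on link $l$. Let $\bar S_{\rm f}$ be its average over the links fresh at height $k$, and $\bar S_{\rm o}$ its average over the other links of the block.

An arrival of the block's type joins a least loaded link $I$. Fresh links and links in vacant sub-blocks have total load exactly $S_l$. So $S_I\le S_l$ for every such link, and in particular $S_I\le\bar S_{\rm f}$. Given that a vacant sub-block exists, a uniformly chosen one is uniform among all sub-blocks. Hence $\mathbb E[S_I\mid\mathcal F_k]$ is also at most $q_k\bar S_{\rm o}+(1-q_k)\bar S_{\rm f}$. Since $q\le q_k$, a convex combination of the two bounds gives
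$$\mathbb E[S_I\mid\mathcal F_k]\le q\bar S_{\rm o}+(1-q)\bar S_{\rm f}=\frac1B\sum_lS_l.\tag{17}$$

Put $h_k=\ell_k/d$ and $\sigma_k=h_k+\dots+h_m$, with $\sigma_{m+1}=0$. Let $v_l^k=S_l-\sigma_k$, with $v^{m+1}_l=0$. The block's type has load $Bh_k$, and it has $h_k+v_l^k-v_l^{k+1}$ flows on link $l$. Apply Lemma 5(a) to $\frac12\sum_l(v_l^k)^2$, summed over the block, and use (17). The result is
$$\mathbb E\sum_lv_l^k(v_l^k-v_l^{k+1})\le Bh_k,$$
and therefore
$$\mathbb E\sum_l(v_l^k)^2\le\mathbb E\sum_l(v_l^{k+1})^2+2Bh_k .$$

Sum over blocks and descend from height $m$. The sum of $\mathbb E(v_l^k)^2$ over all links in blocks of height $k$ is at most $2|E|\sigma_k$.

There are $q^{m-k}|E|/d$ fresh links at height $k\ge2$. By Cauchy–Schwarz, their average mean load is $\sigma_k+O(\sqrt r)$, where the constant depends only on $d,m,\alpha$. By Jensen's inequality, their average mean cost is at least $g$ of this quantity.

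In the fluid optimum, the fresh links of each height $k\ge2$ cost $|E|g(r)/d$, and those of height 1 cost $|E|g(r)$. Taking $\varepsilon$ small enough for each $r$, we obtain instances with
$$\liminf_{r\to\infty}\frac{\mathrm{ALG}}{\mathrm{OPT}}\ge\frac1{m-1+d}\sum_{k=2}^m\Big(\frac{\sigma_k}{\ell_k}\Big)^p=\frac1{m-1+d}\sum_{i=1}^{m-1}\left(\frac{(1-q)(1-q^{i/p})}{1-q^{1/p}}\right)^p .$$
As $m\to\infty$, the right side tends to $((1-q)/(1-q^{1/p}))^p$. As $d\to\infty$, this tends to $p^p$, as in the classical extremal computation for Hardy's inequality. □

*Remark 2:* The dependence on $\Lambda$ in Theorem 1 cannot be removed. Take $m=d=2$ above. The two halves of the network have average mean loads $\ell_1+\ell_2/2$ and $\ell_2/2$, up to $O(\sqrt r)$, whereas the optimal loads are $\ell_1>\ell_2$. By strict convexity, the ratio stays bounded away from 1 with only two classes.

## V. Concluding Remarks

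For bounded path diversity, each additional mean duration halves the worst-case convergence exponent of the myopic algorithm. The loss is caused by reacting to current congestion, since a static routing that knows the offered loads avoids it on the same instances.

The lower bounds are worst-case constructions and make no claim about typical datacenter traffic. They use prescribed path sets. The separation of the durations comes from a compactness argument, and we have not bounded it from above. By Remark 1, a constant loss at bounded $\Lambda$ requires $\beta_1/\beta_m\ge c'\sqrt r$ for some constant $c'>0$. Whether a polynomial separation suffices remains open, as does the sharp exponent for $0<\alpha<1$.
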